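# Tournaments and the minimax regret against a limited adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction with $N$ stochastic experts when an adversary may overwrite the gains of $k$ of them in each of $M$ rounds. For arbitrary success probabilities, we give an explicit formula for the minimax regret that is accurate at every horizon to within $20\sqrt M+6\log N$. The lower bound comes from a three-stage tournament, and an explicit forecaster matches it. For $k=1$, the formula shows that when balanced strategies exist, the lower bound of Bayraktar, Ekren and Zhang on the growth rate can be raised by at most an additive absolute constant. When they do not exist, the long-time limit can underestimate the regret by a factor of order $\sqrt{\log N}$.

## 1 Introduction

In prediction with expert advice, a forecaster follows one of $N$ experts in each of $M$ rounds and is then compared with the expert who gained the most; see Cesa-Bianchi and Lugosi (2006). When an adversary chooses all the gains, the game has been studied in two regimes. With many experts and a long horizon, the minimax regret is asymptotic to $\sqrt{(M/2)\log N}$, and an adversary who tosses fair coins attains it (Cesa-Bianchi et al., 1997; Orabona and Pál, 2015). With $N$ fixed, the scaled value converges to the solution of a partial differential equation (Drenska and Kohn, 2020; see Calder and Drenska, 2026, for recent work).

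Bayraktar, Ekren and Zhang (2021) introduced a limited adversary. The experts have independent Bernoulli gains with known means, and only one gain per round can be overwritten. For the regret against the best expert, they placed the growth rate between two bounds. The lower bound $U$ comes from *balanced* strategies, under which all experts have the same expected gain. The upper bound is the value of the unrestricted game. They showed by an example that the lower bound can be strict, and they identified the limit under a strict monotonicity condition that this notion of regret does not satisfy. We ask how much the two bounds can be improved, and whether the long-time limit describes finite horizons. We allow any number $k$ of corruptions per round, so that $k=1$ is their game and $k=N$ is the classical one.

Our first contribution is a lower bound for all $M$, $N$, $k$ and all means, together with a matching algorithm (Theorem 3). The two bounds differ by $O(\sqrt M+\log N)$ with absolute constants. They therefore give the exact leading term whenever the regret is large compared with $\sqrt M+\log N$. The adversary first waits for some inferior experts to be lucky. He then raises the means of the lucky ones, and finally takes full control of the best few.

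Our second contribution concerns $k=1$. If balanced strategies exist, the regret is $U(0,0)\sqrt M+O(\sqrt M+\log N)$ at every horizon (Corollary 8). If they do not, one corruption per round can force a quarter of the unrestricted regret $\sqrt{(M/2)\log N}$ on an instance whose long-time growth rate is at most an absolute constant (Example 9).

Our third contribution is a corresponding formula for adversaries who do not react to the past (Theorem 5). In the classical game such adversaries are optimal to leading order. Here they can lose a factor of order $\sqrt{\log N}$ at a finite horizon. In the long run they lose at most a factor $\sqrt2$ to leading order, and this constant is sharp.

The closest general results are those of Bilodeau, Negrea and Roy (2023) and Negrea et al. (2021). They bound the regret under a convex constraint, up to constant factors, through the number of experts that can have the best mean and the gaps of the others. In our game every expert can have the best mean, so these bounds give only $O(\sqrt{M\log N})$. When all means are $0$, or all are $1$, the game is the binary case of sparse gains or sparse losses, whose orders of magnitude were found by Kwon and Perchet (2016). Amir et al. (2020) and Ito (2021) limit the total corruption over all rounds, which is a different constraint.

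Several ingredients have precedents. Adversaries who keep a shrinking set of candidates go back to the halving lower bounds of Littlestone (1988), and the shape of our formula resembles the generalized random energy model of Derrida (1985). Our potential is of the implicitly normalized type used by Audibert and Bubeck (2009) and Negrea et al. (2021).

Section 2 defines the game, and Section 3 motivates the formula. Section 4 states and proves the main results, and Section 5 evaluates them in special cases. Two lemmas are proved in the Appendix.

### 1.1 Notations

We write $\mathbf 1=(1,\dots,1)$, $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. Logarithms are natural, $0/0=0$ and $1/\infty=0$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. We have not optimized the numerical constants.

## 2 Problem Formulation

Fix integers $M\ge1$, $N\ge2$ and $1\le k\le N$, and means $1\ge\mu^1\ge\dots\ge\mu^N\ge0$. The uncorrupted gains $g^i_m$ are independent Bernoulli variables with means $\mu^i$.

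In round $m$, the adversary chooses a distribution $\alpha_m$. From it he draws a set $A_m$ of at most $k$ experts, together with a replacement gain in $\{0,1\}$ for each of them. The forecaster chooses a distribution $\phi_m$ and draws an expert $F_m$ from it. Both players observe the past. Given the past, their two draws and $g_m$ are independent.

The realized gain $\Delta G^i_m$ is the replacement gain if $i\in A_m$, and is $g^i_m$ otherwise. The state starts at $X_0=0$ and moves by $\Delta X_m=\Delta G_m-\Delta G_m^{F_m}\mathbf 1$. The value function is defined by
$$V^M(M,x)=\max_i x^i,\qquad V^M(m,x)=\min_\phi\max_\alpha \mathbb E^{\phi,\alpha}\big[V^M(m+1,x+\Delta X)\big],$$
and the minimax regret is $V^M:=V^M(0,0)$. By backward induction, the guarantee of any history-dependent strategy bounds $V^M$ from the corresponding side. For $k=1$ this is the game of Bayraktar, Ekren and Zhang (2021), since overwriting a gain with an independent copy amounts to not corrupting it.

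An adversary is *open-loop* if $\alpha_1,\dots,\alpha_M$ is a deterministic sequence, and *stationary* if this sequence is constant. We denote by $V^M_{\rm ol}$ the largest expected regret that an open-loop adversary can guarantee against all forecasters.

Moving a mean from $\mu$ to $\nu$ requires a corruption probability of at least
$$\kappa(\mu,\nu):=\frac{(\mu-\nu)^+}{\mu}+\frac{(\nu-\mu)^+}{1-\mu}.$$
This cost already appears in the criterion of Bayraktar, Ekren and Zhang for the existence of balanced strategies.

**Lemma 1.** *The attainable mean vectors $\mathbb E^\alpha[\Delta G]$ form the compact convex set*
$$\mathcal V:=\Big\{\nu\in[0,1]^N:\ \sum_i\kappa(\mu^i,\nu^i)\le k\Big\}.$$
*Each $\nu\in\mathcal V$ is attained by a strategy $\alpha(\nu)$ with the following property. Suppose that $\alpha(\nu)$ is played for $t$ rounds, and let $Z$ count the members of a fixed set of experts whose total gain in these rounds is at least a fixed number $y$. Then $\operatorname{Var}Z\le2\,\mathbb EZ$.*

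See the Appendix for the proof.

## 3 Formula describing the regime of many experts

The cost of pushing every mean down to at most $c$ is
$$L(c):=\sum_i\frac{(\mu^i-c)^+}{\mu^i}.$$
This function is continuous, convex and nonincreasing, and $L(1)=0$. Define
$$c_*:=\min\{c\in[0,1]:L(c)\le k\},\qquad \sigma^2:=c_*(1-c_*),\qquad \tau^2:=\max_{c_*\le c\le1}c(1-c).$$
Thus $c_*<1$ is the lowest level to which the adversary can hold the best mean. We have $\sigma\le\tau\le\frac12$ and $\tau>0$.

The *gap* of expert $n$ is $\delta_n:=(c_*-\mu^n)^+$. Its *capacity* is $\rho_n:=\infty$ if $\delta_n=0$, and otherwise
$$\rho_n:=\max_{c_*\le c\le1}\ \big(k-L(c)\big)\,\frac{1-\mu^n}{c-\mu^n}.\tag{1}$$
This is the number of experts of mean $\mu^n$ that the adversary can lift to the top simultaneously. Taking $c=1$ shows that $\rho_n\ge k$. Put
$$r_n:=n\wedge\rho_n,\qquad K:=\max_n r_n\ge k.$$

The following heuristic only motivates the definition. Among $n$ independent random walks with step variance $v$, the best $j$ are ahead of their mean by about $\sqrt{2tv\log(n/j)}$ after $t$ steps. Suppose that the adversary starts with the first $n\ge k$ experts as candidates.

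1. While more than $r_n$ candidates remain, he cannot lift them all. They have variance about $\sigma^2$ and lose up to $\delta_n$ per round.
2. Once $r_n$ remain, he can remove this drift.
3. Once about $k$ remain, he can also raise their variance to $\tau^2$.

Optimizing the lengths of the three stages leads to
$$a_n:=\sigma^2\log\frac n{r_n},\qquad b_n:=\sigma^2\log\frac{r_n}{n\wedge k}+\tau^2\log(n\wedge k),$$
$$R_n:=\max_{0\le t\le M}\Big\{\sqrt{2a_nt}-\delta_nt+\sqrt{2b_n(M-t)}\Big\},\qquad R:=\max_{1\le n\le N}R_n.\tag{2}$$
By the Cauchy–Schwarz inequality,
$$R_n\le\sqrt{2M(a_n+b_n)}\le\sqrt{(M/2)\log n}.\tag{3}$$

The next lemma limits what the adversary can do in one round. The number $q^i$ measures the extra variance given to expert $i$, and $s^i$ measures the fraction of its gap that is removed.

**Lemma 2.** *Let $\alpha$ have mean vector $\nu$, and put $c=\max_i\nu^i$ and $d^i=c-\nu^i$. Then $c\ge c_*$, and the numbers $q^i:=(\nu^i-c_*)^+$ satisfy*
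$$\sum_iq^i\le2k,\qquad \mathbb E^\alpha(\Delta G^i-c)^2\le v^i+2d^i,\quad\text{where } v^i:=\tau^2\wedge(\sigma^2+q^i).$$
*Moreover, there are $s^i\in[0,1]$ with*
$$\sum_i\frac{s^i}{\rho_i}\le1,\qquad d^i\ge\delta_i(1-s^i).$$

**Proof.** Since $\nu\in\mathcal V$ and $\nu^i\le c$,
$$L(c)+\sum_i\frac{(\nu^i-\mu^i)^+}{1-\mu^i}\le k.\tag{4}$$
Hence $c\ge c_*$. From $q^i\le(\nu^i-\mu^i)^++(\mu^i-c_*)^+$ we get $\sum_iq^i\le k+L(c_*)\le2k$.

We have $\mathbb E^\alpha(\Delta G^i-c)^2=\nu^i(1-\nu^i)+(d^i)^2$ and $(d^i)^2\le d^i$. The map $x\mapsto x(1-x)$ is $1$-Lipschitz on $[0,1]$, and $|\nu^i-c_*|\le q^i+d^i$. Comparing $\nu^i$ with $c$ and with $c_*$ gives $\nu^i(1-\nu^i)\le v^i+d^i$.

If $\delta_i=0$, take $s^i=0$. Otherwise take $s^i=(\nu^i-\mu^i)^+/(c-\mu^i)$, so that $d^i\ge(c-\mu^i)(1-s^i)\ge\delta_i(1-s^i)$. By (1),
$$\big(k-L(c)\big)\frac{s^i}{\rho_i}\le\frac{(\nu^i-\mu^i)^+}{1-\mu^i}.$$
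If $L(c)<k$, sum over $i$ and use (4). If $L(c)=k$, then (4) forces every $s^i$ to vanish. ∎

## 4 Main results

**Theorem 3.** *For all $M$, $N$, $k$ and $\mu$,*
$$R-14\sqrt M-5\log N\ \le\ V^M\ \le\ R+20\sqrt M+6\log N.$$

The two inequalities are proved in Sections 4.1 and 4.2.

### 4.1 Lower bound on the regret

One stage of the tournament is described by the next lemma, which is proved in the Appendix.

**Lemma 4.** *Let $\nu\in\mathcal V$, let $S$ be a set of experts, and let $0\le\delta\le c\le1$. Assume that $\nu^i\le c$ for all $i$ and that $\nu^i\ge c-\delta$ for $i\in S$. For an integer $1\le j\le|S|$ and a real $t\ge0$, put*
$$h=\log(|S|/j),\qquad B=\sqrt{2tc(1-c)h}-\delta t-3\sqrt t-5h.$$
*Let the adversary play $\alpha(\nu)$ for $\lfloor t\rfloor$ rounds if $B>0$, and for no rounds otherwise. Let $S'$ consist of $j$ members of $S$ with the largest gains in these rounds. If $X$ and $X'$ are the states before and after the stage, then for every forecaster, conditionally on the past,*
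$$\mathbb E\Big[\min_{i\in S'}X'^{\,i}-\min_{i\in S}X^i\Big]\ge B.$$

**Proof of the lower bound in Theorem 3.** For a level $c$ and a set $S$, let $\nu(c,S)$ have coordinates $c$ on $S$ and $\mu^i\wedge c$ elsewhere. This vector belongs to $\mathcal V$ exactly when
$$L(c)+\sum_{i\in S}\frac{(c-\mu^i)^+}{1-\mu^i}\le k.\tag{5}$$
Since $R_n\le R_k$ for $n\le k$, we may fix $n\ge k$. Fix also $t_1,t_2,t_3\ge0$ with sum $M$, and put $j=\lfloor r_n\rfloor\ge k$. We follow the smallest coordinate of the state among the current candidates, and we call its expected increase the *yield* of a stage. Discarding candidates cannot decrease this coordinate.

*Stage 1.* Apply Lemma 4 with $\nu(c_*,\emptyset)$, $S=\{1,\dots,n\}$, $c=c_*$ and $\delta=\delta_n$, and keep a set $S_1$ of $j$ experts. With $h_1=\log(n/j)\ge\log(n/r_n)$, the yield is at least
$$\sqrt{2a_nt_1}-\delta_nt_1-3\sqrt M-5h_1.$$

*Stage 2.* Let $c=c_*$ if $\delta_n=0$, and let $c$ be a maximizer in (1) otherwise. The summand in (5) is nonincreasing in $\mu^i$, and $j\le\rho_n$. Hence $\nu(c,S_1)\in\mathcal V$. If $\delta_n>0$, then (1) gives $c-c_*\le c-\mu^n\le k/\rho_n$. In both cases,
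$$c(1-c)\ge\sigma^2-k/j.\tag{6}$$
Apply Lemma 4 with $\delta=0$, and keep $k$ experts. Here $h_2=\log(j/k)\ge\log(r_n/k)-\log2$. Replacing $c(1-c)$ by $\sigma^2$ costs at most $\sqrt{2Mh_2e^{-h_2}}\le\sqrt M$, and the term $\log 2$ costs at most $\sqrt M$. The yield is therefore at least
$$\sigma\sqrt{2t_2\log(r_n/k)}-5\sqrt M-5h_2.$$

*Stage 3.* Suppose first that $k\ge3$. Keep any set $S_2$ of $k'=\lceil k/\log k\rceil\le k$ candidates, and put
$$\varepsilon=k'/k\le2/\log k,\qquad c=(1-\varepsilon)\big(c_*\vee\tfrac12\big)+\varepsilon.$$
By convexity, $L(c)\le(1-\varepsilon)k=k-k'$, so $\nu(c,S_2)\in\mathcal V$. Also $c(1-c)\ge\tau^2-\varepsilon$.

Apply Lemma 4 with $\delta=0$, and keep one expert. Here $h_3=\log k'$ satisfies $\varepsilon h_3\le2$. It also satisfies $\sqrt{h_3}\ge\sqrt{\log k}-1$, because
$$\sqrt{x-\log x}\ge\sqrt x-1\qquad\text{for }x\ge1.\tag{7}$$
The yield is at least
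$$\tau\sqrt{2t_3\log k}-6\sqrt M-5h_3.$$
If $k\le2$, keep any one candidate and put $h_3=0$. The same bound then holds because it is negative.

In all remaining rounds, the adversary sets the gain of the last candidate to $1$, so its coordinate cannot decrease. We have $h_1+h_2+h_3\le\log N$. Choose $t_1$ to be a maximizer in (2), and divide $M-t_1$ between $t_2$ and $t_3$ in the ratio $\sigma^2\log(r_n/k):\tau^2\log k$ (arbitrarily if $b_n=0$). The three yields then add up to at least $R_n-14\sqrt M-5\log N$. ∎

### 4.2 Upper bound on the regret

We use a version of exponential weights in which the inverse learning rate of an expert depends on its current weight. It has three branches, one for each stage of the tournament.

**Proof of the upper bound in Theorem 3.**

*Step 1: Learning rates.* The number $R_i$ is the maximum of the concave function $\sqrt{2a_it}-\delta_it+\sqrt{2b_it'}$ over $t,t'\ge0$ with $t+t'\le M$. Take a Lagrange multiplier for the last constraint and add $M^{-1/2}$ to it. Since $\sup_{t\ge0}(\sqrt{2at}-\lambda t)=a/(2\lambda)$, this gives $\lambda_i\ge M^{-1/2}$ with
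$$\lambda_iM+\frac{a_i}{2(\lambda_i+\delta_i)}+\frac{b_i}{2\lambda_i}\le R_i+\sqrt M.\tag{8}$$
For $p>0$ define
$$\theta_i(p):=\min\Big\{\frac{\tau^2}{2\lambda_i},\ \ \frac{\sigma^2}{2\lambda_i}+\sqrt M\,kp,\ \ \frac{\sigma^2}{2(\lambda_i+\delta_i)}+\sqrt M\,(k+\rho_i)p\Big\},\tag{9}$$
and put $T_i:=\theta_i+2$. The third branch is absent if $\rho_i=\infty$. The functions $T_i(p)$ and $p/T_i(p)$ are nondecreasing, and $2<T_i\le2+\sqrt M/8$.

Let $J_i=\int_{1/i}^1\theta_i(p)\,dp/p$. We bound $\theta_i$ by its third branch on $[1/i,1/r_i]$, by its second on $[1/r_i,1/(i\wedge k)]$, and by its first on $[1/(i\wedge k),1]$. The first of these intervals is a single point unless $r_i=\rho_i$, and the second is a single point unless $i>k$. The terms linear in $p$ therefore contribute at most $3\sqrt M$, and (8) gives
$$\lambda_iM+J_i\le R_i+4\sqrt M.\tag{10}$$

Put $\pi_i=i^{-1}(1+\log i)^{-2}$. Then $\sum_i\pi_i\le2$ and $\log(1/\pi_i)\le3\log N$. For $i\ge2$, monotonicity gives $\theta_i(1/i)\le J_i/\log i$. By (3), (10) and the inequality $\log(1+x)\le x\wedge\sqrt x$,
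$$\int_{\pi_i}^{1/i}\theta_i(p)\frac{dp}p\le2J_i\,\frac{\log(1+\log i)}{\log i}\le10\sqrt M.$$
For $i=1$ this integral vanishes. Consequently, for every $i$,
$$\lambda_iM+\int_{\pi_i}^1T_i(p)\frac{dp}p\le z_0:=R+14\sqrt M+6\log N.\tag{11}$$

*Step 2: The potential.* Let $P_i:\mathbb R\to(0,\infty)$ be the inverse of $p\mapsto\int_1^pT_i(u)\,du/u$, and let $f_i(y)=\int_0^{P_i(y)}T_i(u)\,du$. Then
$$f_i'=P_i,\qquad f_i''=P_i/T_i(P_i),\qquad f_i(y)\ge y^+.$$
Fix $y$ and put $p=P_i(y)$. Since $f_i''$ is nondecreasing, on $[y-1,y+1]$ it is at most
$$f_i''(y+1)\le \frac{p\,e^{1/T_i(p)}}{T_i(p)}\le \frac p{T_i(p)-1}.$$
Thus
$$f_i(y+u)\le f_i(y)+pu+\frac{p\,u^2}{2\theta_i(p)+2}\qquad\text{for }|u|\le1.\tag{12}$$

For $y\in\mathbb R^N$ define
$$\Psi(y):=\min_{z\in\mathbb R}\Big\{z+\sum_if_i(y^i-z)\Big\}.$$
The minimizer $z$ is the unique number for which the weights $p^i=P_i(y^i-z)$ sum to one. The function $\Psi$ is convex with gradient $p$. It satisfies $\Psi(y+a\mathbf 1)=\Psi(y)+a$ and $\Psi(y)\ge\max_iy^i$.

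Write $\lambda=(\lambda_1,\dots,\lambda_N)$. By (11) we have $P_i(M\lambda_i-z_0)\le\pi_i$, and hence
$$\Psi(M\lambda)\le z_0+\sum_i\pi_i\Big(2+\frac{\sqrt M}8\Big)\le z_0+4+\frac{\sqrt M}4.\tag{13}$$

*Step 3: Algorithm for the forecaster.* In round $m$, let
$$y=X_{m-1}+(M-m)\lambda,\qquad p=\nabla\Psi(y),\qquad\theta^i=\theta_i(p^i).$$
For a probability vector $\phi$, a number $c\in[0,1]$ and $\nu\in\mathcal V$, put
$$Q(\phi,c,\nu):=(p-\phi)\cdot\nu+\sum_i\frac{p^i}{2\theta^i+2}\big(\nu^i(1-2c)+c^2\big).$$
The forecaster finds a pair $(\phi,c)$ that minimizes $\max_{\nu\in\mathcal V}Q$, and plays $\phi$. This is a convex program in $N+1$ variables.

To bound $\Psi(y+\Delta G)$, use $z+c$ in its definition, where $z$ is the minimizer at $y$, and apply (12) with $u=\Delta G^i-c$. Since $\mathbb E(\Delta G^i-c)^2=\nu^i(1-2c)+c^2$, every $\alpha$ with mean $\nu$ satisfies
$$\mathbb E^{\phi,\alpha}\,\Psi(y+\Delta X)\le\Psi(y)+Q(\phi,c,\nu).\tag{14}$$

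*Step 4: The value of the convex program.* The function $Q$ is convex in $(\phi,c)$ and affine in $\nu$. By the minimax theorem, we may choose $(\phi,c)$ after $\nu$. Take $c=\max_i\nu^i$, and let $\phi$ be concentrated on a maximizer. In the notation of Lemma 2,
$$Q\le\sum_ip^i\Big(-d^i+\frac{v^i+2d^i}{2\theta^i+2}\Big)=\sum_ip^i\,\frac{\theta^i}{\theta^i+1}\Big(\frac{v^i}{2\theta^i}-d^i\Big).$$
We claim that
$$\frac{v^i}{2\theta^i}-d^i\le\lambda_i+\frac{q^i}{2\sqrt M\,kp^i}+\frac{s^i}{8\sqrt M\,\rho_ip^i}.\tag{15}$$
If the minimum in (9) is attained by the first branch, this follows from $v^i\le\tau^2$. For the other two branches we use $v^i\le\sigma^2+q^i$, and we bound $q^i/(2\theta^i)$ by the middle term of (15). On the second branch, $\sigma^2/(2\theta^i)\le\lambda_i$. On the third,
$$\frac{\sigma^2}{2\theta^i}-d^i\le(1-s^i)\Big(\frac{\sigma^2}{2\theta^i}-\delta_i\Big)+s^i\frac{\sigma^2}{2\theta^i}\le\lambda_i+\frac{s^i}{8\sqrt M\,\rho_ip^i}.$$
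This proves (15). Its right side is positive, so the factor $\theta^i/(\theta^i+1)$ may be dropped. Lemma 2 then gives
$$\min_{\phi,c}\max_\nu Q\le p\cdot\lambda+\frac9{8\sqrt M}.$$

By convexity, $\Psi(y)+p\cdot\lambda\le\Psi(y+\lambda)$. Together with (14), this shows that $\mathbb E\,\Psi(X_m+(M-m)\lambda)$ increases by at most $9/(8\sqrt M)$ per round. By (13),
$$\mathbb E\max_iX^i_M\le\Psi(M\lambda)+\tfrac98\sqrt M\le R+20\sqrt M+6\log N.\qquad∎$$

Only the means of the gains entered this argument. The same forecaster therefore has the same guarantee when the uncorrupted gains within a round are arbitrarily dependent.

### 4.3 Growth of regret against open-loop adversaries

**Theorem 5.** *Let*
$$R_{\rm ol}:=\max\Big\{\tau\sqrt{2M\log k},\ \ \sigma\sqrt{2M\log K},\ \ \max_n\big(\sigma\sqrt{2M\log n}-M\delta_n\big)\Big\}.$$
*Then $|V^M_{\rm ol}-R_{\rm ol}|\le C(\sqrt M+\log N)$, and the lower bound is attained by a stationary adversary.*

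**Proof.** *Lower bound.* A stationary adversary always guarantees nonnegative expected regret. Hence Lemma 4, with $t=M$ and one survivor, shows that the stationary adversary $\alpha(\nu)$ guarantees $B$, whatever the sign of $B$. The mean vectors of Stages 3 and 1 give the first and third terms of $R_{\rm ol}$.

For the second term, choose $n$ with $r_n=K$, and use the mean vector of Stage 2 on the first $j=\lfloor K\rfloor$ experts. If $k\log j\le j$, then (6) gives the claim. Otherwise (7) gives $\sqrt{\log k}\ge\sqrt{\log j}-1$, so the second term exceeds the first by at most $C\sqrt M$.

*Upper bound.* Fix $\alpha_1,\dots,\alpha_M$, and let $c_m$ be the largest mean in round $m$. A forecaster who always follows an expert of largest mean has expected regret $\mathbb E\max_iZ^i$, where $Z^i=\sum_m(\Delta G^i_m-c_m)$.

Let $d^i,q^i,s^i$ be the time averages of the quantities in Lemma 2, and put $v^i=\tau^2\wedge(\sigma^2+q^i)$. For $\theta\ge0$ and $T=\theta+2$, we have $T(e^{u/T}-1)\le u+u^2/(2\theta+2)$ on $[-1,1]$. The rounds are independent and $v^i$ is concave in $q^i$, so Lemma 2 gives
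$$T\log\mathbb E\,e^{Z^i/T}\le M\,\frac{v^i-2\theta d^i}{2\theta+2}.$$
Given $h>0$, take $\theta=\sqrt{Mv^i/(2h)}$. Then
$$Th+M\frac{v^i-2\theta d^i}{2\theta+2}=2h+\frac{\theta}{\theta+1}\Big(h+\sqrt{2Mv^ih}-Md^i\Big).$$
Markov's inequality therefore yields
$$\mathbb P\big(Z^i>\psi_i(h)+3h\big)\le e^{-h},\qquad\text{where }\psi_i(h):=\big(\sqrt{2Mv^ih}-Md^i\big)^+.$$

Define $h_i$ by $e^{-h_i}=\max\{\pi_i,\ q^i/(2k),\ s^i/\rho_i\}$. Then $0\le h_i\le3\log N$ and $\sum_ie^{-h_i}\le4$. Also $\psi_i(h_i+u)\le\psi_i(h_i)+\sqrt{Mu/2}$. A union bound at the levels $h_i+u$, integrated over $u>0$, gives
$$\mathbb E\max_iZ^i\le\max_i\psi_i(h_i)+C(\sqrt M+\log N).$$

It remains to show that $\psi_i(h)\le R_{\rm ol}+C\sqrt M$ for $h=h_i$. From $h\le\log(1/\pi_i)$ we get $\sqrt h\le\sqrt{\log i}+1$. For every $x\ge1$,
$$\sqrt h>\sqrt{\log x}+1\quad\Longrightarrow\quad xhe^{-h}\le he^{1-2\sqrt h}\le1.\tag{16}$$
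If $\sqrt h\le\sqrt{\log k}+1$, then $\psi_i(h)\le\tau\sqrt{2M\log k}+\sqrt M$. Otherwise (16) gives $q^ih\le2$, so $\sqrt{2Mv^ih}\le\sigma\sqrt{2Mh}+2\sqrt M$. There are then two cases.

If $\sqrt h\le\sqrt{\log\rho_i}+1$, then $\sigma\sqrt{2Mh}\le\sigma\sqrt{2M\log r_i}+\sqrt M$, which suffices. If not, then $h>1$, and (16) gives $s^i\sqrt h\le1$. In this case,
$$\sigma\sqrt{2Mh}-Md^i\le(1-s^i)\big(\sigma\sqrt{2Mh}-M\delta_i\big)+s^i\sigma\sqrt{2Mh}\le R_{\rm ol}+2\sqrt M.\qquad∎$$

### 4.4 Growth of regret in the long-time regime

**Corollary 6.** *Fix $N$, $k$ and $\mu$, and put $R_\infty=\sqrt{2\sigma^2\log(K/k)+2\tau^2\log k}$. As $M\to\infty$, every limit point of $V^M/\sqrt M$ lies in $[R_\infty-14,\,R_\infty+20]$. Moreover,*
$$\limsup_{M\to\infty}\frac{V^M}{\sqrt M}\le\sqrt2\,\liminf_{M\to\infty}\frac{V^M_{\rm ol}}{\sqrt M}+C,$$
*and for $k=1$ the factor $\sqrt2$ can be replaced by $1$.*

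**Proof.** We have $a_n=0$ whenever $\delta_n=0$. Hence $0\le R_n-\sqrt{2Mb_n}\le a_n/(2\delta_n)<\infty$ for every $n$. Since $\max_n2b_n=R_\infty^2$, the first claim follows from Theorem 3. Finally, $MR_\infty^2\le2R_{\rm ol}^2$ in general, and $MR_\infty^2\le R_{\rm ol}^2$ if $k=1$. Theorem 5 gives the other claims. ∎

**Remark 7.** Up to a factor $2$, the number $K$ is the largest number of experts that can share the best mean. Stage 2 shows that $\lfloor K\rfloor$ experts can do so. Conversely, if all members of $S$ have the best mean, Lemma 2 gives $\sum_{i\in S}1/\rho_i\le1$. At least $|S|/2$ members have index $i\ge|S|/2$, and one of these has $\rho_i\ge|S|/2$. Thus $K\ge|S|/2$.

Now let $k=1$, and suppose that the set $\mathcal A_B$ of balanced strategies is nonempty. We use the following facts from Bayraktar, Ekren and Zhang (2021, Section 4.1). The equation
$$\partial_tU+\frac12\max_{\alpha\in\mathcal A_B}\sum_{i,j}\partial^2_{ij}U\;\mathbb E^\alpha[\Delta G^i\Delta G^j]=0,\qquad U(1,x)=\max_ix^i,\tag{17}$$
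has a unique uniformly continuous viscosity solution $U$ of linear growth. Subsolutions in this class lie below $U$, and $\liminf_{M\to\infty}V^M/\sqrt M\ge U(0,0)$.

**Corollary 8.** *Let $k=1$ and $\mathcal A_B\ne\emptyset$. Then $|U(0,0)-\sigma\sqrt{2\log N}|\le C$, and for every $M$,*
$$\big|V^M-U(0,0)\sqrt M\big|\le C(\sqrt M+\log N).$$

**Proof.** For $k=1$ we have $a_n+b_n=\sigma^2\log n$. By (3) and Theorem 3,
$$V^M\le\sigma\sqrt{2M\log N}+20\sqrt M+6\log N.$$
In particular, $U(0,0)\le\sigma\sqrt{2\log N}+20$.

By assumption, $c\mathbf 1\in\mathcal V$ for some $c$. Lemma 2 gives $0\le c-c_*\le2/N$. By Lemma 4, the stationary balanced adversary $\alpha=\alpha(c\mathbf 1)$ guarantees
$$\mathbb E\max_i\sum_{m=1}^M(\Delta G^i_m-c)\ge\sigma\sqrt{2M\log N}-C(\sqrt M+\log N).\tag{18}$$
This is a lower bound on $V^M$.

Let $W$ be a centered Gaussian vector with covariance $\mathbb E^\alpha[\Delta G\,\Delta G^\top]$. This matrix is the covariance of $\Delta G$ plus $c^2\mathbf 1\mathbf 1^\top$, and the second term does not affect the expected maximum. By the central limit theorem and uniform integrability, the left side of (18), divided by $\sqrt M$, tends to $\mathbb E\max_iW^i$. The function $\mathbb E\max_i(x^i+\sqrt{1-t}\,W^i)$ solves the linear equation associated with $\alpha$, so it is a subsolution of (17). Hence $U(0,0)\ge\mathbb E\max_iW^i\ge\sigma\sqrt{2\log N}-C$. ∎

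The upper bound of Bayraktar, Ekren and Zhang is the growth rate for $k=N$, which equals $\sqrt{(\log N)/2}+O(1)$. Under the hypotheses of Corollary 8, its leading term can thus be multiplied by $2\sigma$, and by nothing smaller.

## 5 Explicit regret in some special cases

The first example shows how Corollary 8 breaks down without balanced strategies.

**Example 9 (One corruption per round).** Let $k=1$, $N\ge8$ and $M\ge\log^2N$. Take
$$\mu^1=\mu^2=1,\qquad\mu^3=\dots=\mu^N=\tfrac12-\delta,\qquad\delta=\sqrt{\frac{\log N}{2M}}.$$
For $c\ge\frac12-\delta$ we have $L(c)=2(1-c)$, so $c_*=\sigma=\tau=\frac12$. For $n\ge3$, the gap is $\delta_n=\delta$. The expression in (1) equals $(2c-1)(\frac12+\delta)/(c-\frac12+\delta)$, which increases in $c$. Therefore $\rho_n=1$ for $n\ge3$, and $K=2$. By Remark 7, there is no balanced strategy.

We find that
$$R_N=\max_{0\le t\le M}\delta\big(\sqrt{Mt}-t\big)=\frac{\delta M}4,\qquad R=R_2\vee R_N,\qquad R_{\rm ol}=R_2=\sqrt{(M/2)\log2}.$$
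Theorems 3 and 5 give
$$V^M=\frac14\sqrt{\frac{M\log N}2}+O(\sqrt M),\qquad V^M_{\rm ol}=O(\sqrt M).$$
If the means are kept fixed and the horizon $M'$ tends to infinity, Corollary 6 gives $\limsup V^{M'}/\sqrt{M'}\le21$.

Here the tournament is simple. For $M/4$ rounds the adversary sets the gain of expert $1$ or expert $2$, chosen at random, to $0$. From then on he gives gain $1$ to the luckiest expert. This forces a quarter of the unrestricted regret, to leading order. Both the long-time limit and all open-loop adversaries miss it by a factor of order at least $\sqrt{\log N}$.

**Example 10 (Equal means).** Let $\mu^i=\mu\in(0,1)$ for all $i$. Then $c_*=\mu(1-k/N)$, all gaps vanish, and $r_n=n$. Therefore
$$V^M=\sqrt{2M\Big(\sigma^2\log\frac Nk+\tau^2\log k\Big)}+O(\sqrt M+\log N).\tag{19}$$
Fix $\mu$, and let $N\to\infty$ with $\log N=o(M)$. If $\log k/\log N\to\beta<1$, we obtain the following limits.

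| | $(V^M)^2/(2M\log N)$ | $(V^M_{\rm ol})^2/(2M\log N)$ |
|---|---|---|
| $\mu\le\frac12$ | $(1-\beta)\mu(1-\mu)+\beta/4$ | $\mu(1-\mu)\vee(\beta/4)$ |
| $\mu\ge\frac12$ | $\mu(1-\mu)$ | $\mu(1-\mu)$ |

For $\mu<\frac12$ and $\beta=4\mu(1-\mu)$, the ratio $V^M/V^M_{\rm ol}$ tends to $\sqrt{2-\beta}$. The horizon may be arbitrarily large here, so letting $\mu\to0$ shows that the factor $\sqrt2$ in Corollary 6 is sharp.

Formula (19) also tells us when the limited adversary is as strong as the unrestricted one, in the sense that $V^M\sim\sqrt{(M/2)\log N}$.

- For $\mu<\frac12$, we have $\tau=\frac12$, while $\sigma$ stays bounded away from $\frac12$. The condition is $k=N^{1-o(1)}$.
- For $\mu>\frac12$, we need $\tau\to\frac12$, which means $\liminf k/N\ge1-\frac1{2\mu}$. This is also sufficient, because it implies $\log k\sim\log N$.

**Remark 11.** Neither error term in Theorem 3 can be removed. If $k=1$ and all means are $0$, then $R=0$. However, giving gain $1$ to expert $1$ or expert $2$ at random forces regret of order $\sqrt M$. If $k=N$ and $M=\lfloor(\log N)/8\rfloor\ge1$, then $R\ge2M$ and $V^M\le M$, so $R-V^M$ is of order $\log N$.

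## 6 Conclusion

Formula (2) determines the minimax regret against a limited adversary up to $O(\sqrt M+\log N)$, uniformly in the number of corruptions and in the means. Its consequences are as follows.

1. *One corruption, balanced strategies exist:* the known lower bound $U(0,0)$ on the growth rate can be improved by at most an additive absolute constant (Corollary 8).
2. *One corruption, arbitrary means:* the growth rate is $\sigma\sqrt{2\log K}+O(1)$. At finite horizons the scaled regret can exceed it by a factor of order $\sqrt{\log N}$ (Corollary 6 and Example 9).
3. *Many corruptions:* reacting to the past helps the adversary even in the long run, by a factor whose sharp bound at leading order is $\sqrt2$ (Corollary 6 and Example 10).

These results are informative when the number of experts is large. They do not identify the term of order $\sqrt M$, and so they do not give the exact growth rate for a fixed small $N$.

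## Appendix A.

**Proof of Lemma 1.** If expert $i$ is corrupted with probability $x^i$, then
$$(1-x^i)\mu^i\le\nu^i\le(1-x^i)\mu^i+x^i.$$
Thus $\kappa(\mu^i,\nu^i)\le x^i$. Since $\sum_ix^i\le k$, every attainable mean vector lies in $\mathcal V$. This set is compact and convex because $\kappa(\mu,\cdot)$ is continuous and convex.

Conversely, let $\nu\in\mathcal V$ and $\kappa^i=\kappa(\mu^i,\nu^i)\in[0,1]$. We round the vector $(\kappa^i)$ by the method of Deville and Tillé (1998) and Srinivasan (2001). While two coordinates are fractional, transfer a random amount of mean zero between them, so that both stay in $[0,1]$ and one reaches $0$ or $1$. If a single fractional coordinate remains, round it without bias. Each coordinate is a martingale, and the product of any two distinct coordinates is a supermartingale. The result is the indicator of a set $A$ with
$$|A|\le k,\qquad\mathbb P(i\in A)=\kappa^i,\qquad\mathbb P(i,j\in A)\le\kappa^i\kappa^j\quad(i\ne j).$$

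Let $I_+=\{i:\nu^i\ge\mu^i\}$, and let $I_-$ be its complement. The strategy $\alpha(\nu)$ sets the gains in $A\cap I_+$ to $1$ and those in $A\cap I_-$ to $0$. Given $A$, the gains are independent, with means $\mu^i+(1-\mu^i)1_{\{i\in A\}}$ on $I_+$ and $\mu^i-\mu^i1_{\{i\in A\}}$ on $I_-$. Hence the mean vector is $\nu$, and two gains in the same group have nonpositive covariance.

For $\{0,1\}$-valued variables $\xi,\eta$ with nonpositive covariance and nondecreasing functions $f,g$, we have $\mathbb E[f(\xi)g(\eta)]\le\mathbb Ef(\xi)\,\mathbb Eg(\eta)$. Consider two experts in the same group, and replace their pair of gains by an independent pair with the same marginals, one round at a time (compare Lehmann, 1966). No replacement decreases the probability that both totals are at least $y$. These two events therefore have nonpositive covariance.

The counts $Z_\pm$ within the two groups thus satisfy $\operatorname{Var}Z_\pm\le\mathbb EZ_\pm$. It follows that $\operatorname{Var}Z\le2\operatorname{Var}Z_++2\operatorname{Var}Z_-\le2\,\mathbb EZ$. ∎

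**Proof of Lemma 4.** We use the following inequality of Zubkov and Serov (2013). Let $0<p<1$, and let $y$ and $t$ be integers with $tp<y<t$. Then
$$\mathbb P\big(\mathrm{Bin}(t,p)\ge y\big)\ge\mathbb P\Big(\mathcal N(0,1)\ge\sqrt{2t\,\mathrm{kl}(y/t,p)}\Big),\tag{20}$$
where $\mathrm{kl}(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$.

If $B\le0$, the lemma follows from $S'\subset S$. Suppose that $B>0$, and put $v=c(1-c)\le\frac14$. Then $h>18$. Replacing $t$ by $\lfloor t\rfloor$ lowers $\sqrt{2tvh}$ by at most $\sqrt{h/2}\le h$. It therefore suffices to treat an integer $t$ with
$$B':=\sqrt{2tvh}-\delta t-3\sqrt t-4h>0,$$
and to prove the lower bound $B'$. In particular, $t\ge1$ and $v>0$.

*Step 1: A level that many experts reach on average.* Put $p=c-\delta$ and $u=p(1-p)$. Since $u\ge v-\delta$, we have $\sqrt u\ge\sqrt v-\delta/\sqrt v$. Since $B'>0$, we have $\delta<\sqrt{2vh/t}$. Together these give $\sqrt{2tuh}\ge\sqrt{2tvh}-2h$. With $z=\sqrt{2h}-2>0$, it follows that
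$$x:=z\sqrt{tu}-\frac{z^2}2\ \ge\ \sqrt{2tvh}-\sqrt t-3h\ =\ B'+\delta t+2\sqrt t+h\ >\ 1.\tag{21}$$
In particular $u>0$, so $0<p<1$.

Let $y=\lfloor tp+x\rfloor$ and $\xi=y-tp\in(0,x]$. From $(\xi+z^2/2)^2\le z^2tu$ we get $\xi^2<z^2(tu-\xi)$. Thus $\xi<tu$, and so $y<t$. The second derivative of $\mathrm{kl}(\cdot,p)$ is at most $(u-\xi/t)^{-1}$ on $[p,y/t]$. Therefore
$$2t\,\mathrm{kl}(y/t,p)\le\frac{\xi^2}{tu-\xi}\le z^2.$$
The total gain of each member of $S$ stochastically dominates $\mathrm{Bin}(t,p)$. By (20), it is at least $y$ with probability at least
$$\mathbb P(\mathcal N(0,1)\ge z)\ge\frac{e^{-(z+1)^2/2}}{\sqrt{2\pi}}=\frac{e^{\sqrt{2h}-1/2}}{\sqrt{2\pi}}\,e^{-h}\ge16e^{-h}.$$

*Step 2: The $j$-th largest gain.* Let $Z$ count the members of $S$ whose total gain is at least $y$. By Step 1, $\mathbb EZ\ge16j$. Lemma 1 and Chebyshev's inequality give $\mathbb P(Z<j)\le8/\mathbb EZ\le\frac12$. Hence the $j$-th largest total gain $Y$ in $S$ satisfies $\mathbb P(Y\ge y)\ge\frac12$.

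Changing one of the $t$ independent rounds changes $Y$ by at most $1$. The Efron–Stein inequality then gives $\operatorname{Var}Y\le t/4$ (Boucheron, Lugosi and Massart, 2013, Corollary 3.2). It follows that $\mathbb EY\ge y-\sqrt t$.

Every member of $S'$ gains at least $Y$, while the forecaster gains at most $ct$ in expectation. By (21), the expectation in the lemma is at least
$$\mathbb EY-ct\ \ge\ x-1-\delta t-\sqrt t\ \ge\ B'.\qquad∎$$
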